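\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\def\R{\mathbb R}
\def\EE{\mathbb E}
\def\la{\langle}
\def\ra{\rangle}
\def\nnz{\mathrm{nnz}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{The Complexity of Finite-sum Cocoercive Equations in Every $\ell_p$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite-sum Cocoercive Equations in $\ell_p$}
\institute{}
\maketitle

\begin{abstract}
An average of $n$ cocoercive operators with condition number $\kappa$ can be solved by SARAH with $\mathcal O(n+\kappa)$ component evaluations per digit of accuracy, against $\mathcal O(n\kappa)$ for the full-batch iteration. We ask whether this depends on the norm being Euclidean, and answer the question for all $\ell_p$ norms. For every fixed $1<p<\infty$, a new recursive method needs $(n+\kappa)\kappa^{o(1)}$ evaluations in any dimension, which is almost optimal. Both endpoints are different. In $\ell_1$, no randomized method improves on $n\kappa$. In $\ell_\infty$, the complexity is $n+\sqrt n\,\kappa$ up to logarithms. For Bellman operators in $\ell_\infty$, the additive bound holds again. As a consequence, a discounted Markov decision process with $d$ state--action pairs, $\nnz$ transitions and horizon $H$ can be solved to high precision in time $\widetilde{\mathcal O}(\nnz+dH)H^{o(1)}$, where variance-reduced value iteration takes $\widetilde{\mathcal O}(\nnz+dH^2)$.
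\end{abstract}

\section{Introduction}

We study the unconstrained variational inequality with a finite-sum operator:
\begin{equation}\label{eq:VI}
\text{find } z^*\in\R^d \text{ with } F(z^*)=0,\qquad F(z)=\frac1n\sum_{i=1}^nF_i(z).
\end{equation}
In the Euclidean norm, $F_i$ is $\ell$-cocoercive exactly when the forward step
$$T_i(z)=z-\tfrac2\ell F_i(z)$$
is nonexpansive. So \eqref{eq:VI} asks for a fixed point of an average of nonexpansive maps, and in this form it makes sense in any norm. Gradients of smooth convex functions give Euclidean examples. Markov kernels act nonexpansively on distributions in $\ell_1$, and doubly stochastic ones do so in every $\ell_p$. The main example in $\ell_\infty$ is the Bellman equation of a Markov decision process (MDP):
\begin{equation}\label{eq:mdp}
z(s,a)=R(s,a)+\gamma\,\EE_{s'\sim P(\cdot\mid s,a)}\Big[\max_{a'}z(s',a')\Big].
\end{equation}

Let $F$ be $\mu$-strongly monotone and put $\kappa=\ell/\mu$. In every norm, full-batch iterations halve the error with $\mathcal O(n\kappa)$ evaluations of the $F_i$. In the Euclidean norm, variance reduction turns this product into a sum. Beznosikov and Gasnikov \cite{bg} proved the bound $\mathcal O(n+\kappa)$ for SARAH \cite{sarah}, and it also holds for SVRG \cite{svrg,sgda}. Variance reduction for monotone Lipschitz and other operators has been studied extensively \cite{am,cad,zhou,td}. For residual guarantees and linear rates these works use the Euclidean norm.

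For other norms, most of the literature concerns stochastic oracles without a finite-sum structure \cite{mou,bravo,diak}. The exception is equation \eqref{eq:mdp}. Let $d$ be the number of state--action pairs, $\nnz$ the number of nonzero transition probabilities, and $H=1/(1-\gamma)$. Here $\nnz/d$ plays the role of $n$, and $H$ that of $\kappa$. Variance-reduced value iteration runs in time $\widetilde{\mathcal O}(\nnz+dH^3)$ \cite{swwy}, and a recursive estimator improves this to $\widetilde{\mathcal O}(\nnz+dH^2)$ \cite{jksw}. Combined with a reduction of the discount factor \cite{reuse}, the latter gives $\widetilde{\mathcal O}(\nnz+\sqrt{\nnz\cdot d}\,H)$, the analogue of $n+\sqrt n\kappa$. This is the best bound of its kind known to us. Interior-point methods \cite{ipm} are not comparable, since they avoid the polynomial dependence on $H$ but pay polynomial factors in the number of states.

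Our aim is to find out when the bound $n+\kappa$ of \cite{bg} survives a change of norm. Its proof rests on two Euclidean identities, one for the norm of the estimator and one for its variance. Their substitutes in $\ell_p$ get weaker as $p$ moves away from $2$, so one might expect the exponents in the complexity to change gradually. They change only at the endpoints, as Table~\ref{tab} shows. The last row of the table yields the running time $\widetilde{\mathcal O}(\nnz+dH)H^{o(1)}$ for MDPs.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
Norm & Upper bound & Lower bound\\ \hline
$\ell_1$ & $n\kappa$ (Theorem~\ref{th:ends}) & $n\kappa$ (Theorem~\ref{th:lowp})\\
$\ell_p$, $1<p<\infty$ & $(n+\kappa)\kappa^{o(1)}$ (Corollary~\ref{cor:main}) & $n+\kappa$ (Theorem~\ref{th:lowp})\\
$\ell_\infty$ & $\widetilde{\mathcal O}(n+\sqrt n\kappa)$ (Theorem~\ref{th:ends}) & $n+\sqrt n\kappa$ (Theorems~\ref{th:lowp}, \ref{th:lowinf})\\
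$\ell_\infty$, Bellman type & $(n+\kappa\log 2d)\kappa^{o(1)}$ (Corollary~\ref{cor:main}) & not studied
\end{tabular}
\caption{Evaluations needed to reduce the distance to $z^*$ by a factor of $100$, for $n,\kappa\ge100$. Constants depend on $p$, and $\widetilde{\mathcal O}$ hides logarithms of $\kappa$ and $d$. The lower bounds hold for all randomized algorithms.}\label{tab}
\end{table}

Several ingredients are borrowed. A subsampled problem corrected at a snapshot appears in DANE \cite{dane}, and proximal outer loops appear in Catalyst \cite{catalyst} and in \cite{reuse}. The recursion resembles those of almost-linear-time Laplacian solvers \cite{cohen}. The weighted square in Lemma~\ref{lem:lp} is familiar from the $p$-Laplacian \cite{bl}. Lemma~\ref{lem:bell} adapts the total-variance argument of \cite{azar} (see also \cite{li}) to an arbitrary snapshot. The lower bounds use the idea of chains that are revealed link by link \cite{ws,cdhs}. What is new is that about $\kappa$ components locate the solution in every $\ell_p$ with $1<p<\infty$, the recursion that turns such a statement into an algorithm, and the hard instances for $\ell_1$ and $\ell_\infty$. We do not know whether the factor $\kappa^{o(1)}$ can be removed when $p\ne2$.

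\section{Problem setup and assumptions}

\textbf{Notation.} We write $\|\cdot\|$ for the $\ell_p$ norm on $\R^d$, where $1\le p\le\infty$, and $\la\cdot,\cdot\ra$ for the standard pairing. Products, absolute values and inequalities of vectors are taken coordinatewise. For a list $I$ of indices, possibly with repetitions, $F_I$ and $T_I$ are the averages of $F_i$ and $T_i$ over $I$. We write $T$ for the average of all $T_i$. The letter $C$ denotes constants that depend only on $p$ and may change from line to line.

\begin{description}
\item[Assumption 1 (Cocoercivity).] For all $i$ and all $u,v\in\R^d$,
$$\big\|u-v-\tfrac2\ell(F_i(u)-F_i(v))\big\|\le\|u-v\|.$$
\item[Assumption 2 (Strong monotonicity).] For all $u,v\in\R^d$ and all $\nu\ge0$,
\begin{equation}\label{eq:mon}
\|F(u)-F(v)+\nu(u-v)\|\ge(\mu+\nu)\|u-v\|.
\end{equation}
\end{description}
For $p=2$, expanding the squares shows that these are equivalent to the two assumptions of \cite{bg}. In a general norm, \eqref{eq:mon} is also called strong accretivity. It holds with $\mu=\ell(1-q)/2$ whenever $T$ is a $q$-contraction. The next assumption is used only where it is named.

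\begin{description}
\item[Assumption 3 (Bellman type).] We have $p=\infty$, and every coordinate of every $T_i$ is a convex function that is nondecreasing in each variable.
\end{description}

We rescale so that $\ell=2$. Thus $F_i(z)=z-T_i(z)$ and $\mu=2/\kappa$. Decreasing $\mu$ if necessary, we take $\kappa\ge100$. For every $w$, the equation $F(z)+\mu(z-w)=0$ has a unique solution, namely the fixed point of the contraction $z\mapsto(T(z)+\mu w)/(1+\mu)$. By \eqref{eq:mon} this solution is a $\frac12$-Lipschitz function of $w$. Hence $z^*$ exists and is unique, and
\begin{equation}\label{eq:resdist}
\mu\|z-z^*\|\le\|F(z)\|\le2\|z-z^*\|.
\end{equation}
An oracle call is one evaluation of one $F_i$. Given a starting point $z^0$ and $0<\varepsilon\le1/2$, an \emph{$\varepsilon$-solution} is a point $z$ with $\|z-z^*\|\le\varepsilon\|z^0-z^*\|$. By \eqref{eq:resdist}, it is enough to reduce $\|F\|$ by the factor $\kappa/\varepsilon$.

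We use two published inequalities for i.i.d.\ real random variables $\xi_1,\dots,\xi_m$ with sample mean $\bar\xi$. If $1\le p\le2$ and $\EE\xi_1=0$, then \cite{vbe}
\begin{equation}\label{eq:vbe}
\EE|\bar\xi|^p\le2m^{1-p}\,\EE|\xi_1|^p.
\end{equation}
If the $\xi_i$ lie in an interval of length $b$ and $V=\frac1m\sum_i(\xi_i-\bar\xi)^2$, then for every $t>0$, with probability at least $1-3e^{-t}$ \cite[Theorem 1]{ams},
\begin{equation}\label{eq:eb}
|\bar\xi-\EE\xi_1|\le\sqrt{2Vt/m}+3bt/m.
\end{equation}
Note that $V\le\frac1m\sum_i\xi_i^2$.

\section{Main part}

All our subproblems have the form
\begin{equation}\label{eq:G}
G(z)=F_I(z)+\lambda z-b,\qquad 0<\lambda\le1,\quad b\in\R^d.
\end{equation}
Since $T_I$ is nonexpansive, such an operator is $3$-Lipschitz, has a unique zero, and satisfies \eqref{eq:mon} with $\lambda$ in place of $\mu$. Given a snapshot $w$, we draw a list $\hat I$ of $m$ indices independently and uniformly from $I$, and form the \emph{sampled operator}
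\begin{equation}\label{eq:Ghat}
\hat G(z)=F_{\hat I}(z)-F_{\hat I}(w)+G(w)+\lambda(z-w).
\end{equation}
It is again of the form \eqref{eq:G}, and $\hat G(w)=G(w)$.

We will show that for $m$ of order about $1/\lambda$ the zero of $\hat G$ is close to the zero of $G$. This controls the distance but not the residual $\|G\|$, and the next round needs a small residual. Algorithm~\ref{alg} therefore follows each sampled solve by one proximal step for $G$. Both tasks are delegated to better conditioned subproblems. We say that \eqref{eq:G} has \emph{level} $j$ if $\lambda=\lambda_j:=K^{-j}$.

\begin{algorithm}[h]
\caption{Recursive variance reduction}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} integer $1\le J\le\log_2\kappa$, ratio $K=\kappa^{1/J}$, sample sizes $m_1,\dots,m_J$.
\State $\tilde z^0=z^0$
\For{$s=1,\dots,S$}
\State $\tilde z^s=\textsc{Prox}(F,\lambda_J,\tilde z^{s-1})$
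\EndFor
\Function{Prox}{$G,\nu,w$}
\State $G_\nu(z):=G(z)+\nu(z-w)$, \quad $u=w$
\State \textbf{do} $\lceil\log_2(4\kappa)\rceil$ \textbf{times} $u=\textsc{Halve}(G_\nu,u)$
\State \Return $u$
\EndFunction
\Function{Halve}{$G,w$} \Comment{$G$ has level $j$}
\State \textbf{if} $j=0$ \textbf{then return} $w-G(w)/2$
\State $r=\|G(w)\|$, \quad $\nu=\lambda_{j-1}-\lambda_j$
\Repeat
\State Form $\hat G$ by \eqref{eq:Ghat} with $m=m_j$, and set $u=w$
\State \textbf{do} $\lceil2K\ln(16K)\rceil$ \textbf{times} $u=\textsc{Prox}(\hat G,\nu,u)$ \label{ln:solve}
\State $z=\textsc{Prox}(G,\nu,u)$ \label{ln:clean}
\Until{$\|G(z)\|\le r/2$}
\State \Return $z$
\EndFunction
\end{algorithmic}
\end{algorithm}

The first lemma gives two bounds for an inexact proximal step. The first one contracts the residual. The second one turns a small distance into a small residual.

\begin{lemma}\label{lem:prox}
Let $G$ satisfy \eqref{eq:mon} with a constant $\lambda>0$ in place of $\mu$, and let $G(x)=0$. If $\nu>0$ and $\|G(z)+\nu(z-w)\|\le\delta$, then
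$$\|G(z)\|\le2\delta+\min\Big\{\frac{\nu}{\lambda+\nu}\|G(w)\|,\ 2\nu\|w-x\|\Big\}.$$
\end{lemma}
\begin{proof}
We have $\|G(z)\|\le\delta+\nu\|z-w\|$. Inequality \eqref{eq:mon} for the pair $(z,w)$ gives $(\lambda+\nu)\|z-w\|\le\delta+\|G(w)\|$, which proves the first bound. For the pair $(z,x)$ it gives $\nu\|z-x\|\le\delta+\nu\|w-x\|$. Hence $\nu\|z-w\|\le\delta+2\nu\|w-x\|$, which proves the second. \qed
\end{proof}

In the next two lemmas, $x$ is the zero of \eqref{eq:G}, $y$ is the zero of \eqref{eq:Ghat}, and $0<\theta<1$. We look for sample sizes $m$ such that
\begin{equation}\label{eq:goal}
\Pr\big[\|x-y\|\le\theta\|G(w)\|/\lambda\big]\ge\tfrac12 .
\end{equation}
If $G(w)=0$ then $x=y=w$. Otherwise put $\rho=\|G(w)\|/\lambda$ and replace $T_i(z)$ by $(T_i(w+\rho z)-T_i(w))/\rho$. This preserves Assumptions 1 and 3. So in both proofs we may assume that $w=0$, $T_i(0)=F_i(0)=0$, and
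\begin{equation}\label{eq:norm}
F_I(x)+\lambda x+g=0,\qquad F_{\hat I}(y)+\lambda y+g=0,\qquad\|g\|=\lambda .
\end{equation}
Then $\|x\|,\|y\|\le1$, and the goal is $\|x-y\|\le\theta$. We write $\avg$ for the average over $i\in\hat I$ and define the vectors
$$e=F_{\hat I}(x)-F_I(x)=\hat G(x),\qquad\sigma^2=\avg F_i(x)^2 .$$
The point $x$ does not depend on the sample, whereas $y$ does.

\begin{lemma}\label{lem:lp}
Suppose that Assumption 1 holds and $1<p<\infty$. There are $C_p$ and $c$, depending only on $p$, such that \eqref{eq:goal} holds for $m=m(\lambda,\theta):=\lceil C_p\theta^{-c}\lambda^{-1}\ln^2(2/\lambda)\rceil$.
\end{lemma}
\begin{proof}
Put $\psi(a)=|a|^{p-2}a$ and $\varphi(a,h)=(|a|+|h|)^{p-2}h^2$, with $\psi(0)=\varphi(0,0)=0$. By Taylor's formula,
$$|a-h|^p-|a|^p+p\psi(a)h=p(p-1)h^2\int_0^1(1-\tau)|a-\tau h|^{p-2}d\tau\ \ge\ \varphi(a,h)/C .$$
For $p\le2$ the inequality follows from $|a-\tau h|\le|a|+|h|$. For $p>2$ it follows by homogeneity, since the integral is continuous and positive on $|a|+|h|=1$. Summing over coordinates and using Assumption 1, we get for all $u,v,i$
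\begin{equation}\label{eq:coco}
\sum_k\varphi\big(u_k-v_k,\ F_i(u)_k-F_i(v)_k\big)\le C\la F_i(u)-F_i(v),\psi(u-v)\ra .
\end{equation}
By \eqref{eq:norm} and H\"older's inequality,
\begin{equation}\label{eq:diss}
\la F_I(x),\psi(x)\ra\le\lambda,\qquad\la F_{\hat I}(y),\psi(y)\ra\le\lambda .
\end{equation}
Let $\xi=F_i(x)$ with $i$ uniform in $I$, and let $s_k=\EE\varphi(x_k,\xi_k)$. Then \eqref{eq:coco} for the pair $(x,0)$ gives
\begin{equation}\label{eq:sk}
\textstyle\sum_ks_k\le C\lambda .
\end{equation}
Taking $C_p$ large, we may assume that $m\ge3$ and $\lambda m\ge1$.

\emph{Case $p\le2$.} Write $\xi_k=\xi'+\xi''$, where $\xi'=\xi_k\mathbf 1\{|\xi_k|\le|x_k|\}$. The definition of $\varphi$ gives $\EE\xi'^2\le2|x_k|^{2-p}s_k$ and $\EE|\xi''|^p\le2s_k$. We bound the sampling error of $\xi'$ by its variance, and that of $\xi''$ by \eqref{eq:vbe}:
$$\EE|e_k|^p\le C\big(|x_k|^{2-p}s_k/m\big)^{p/2}+Cm^{1-p}s_k .$$
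H\"older's inequality, $\|x\|\le1$ and \eqref{eq:sk} now yield
$$\EE\|e\|^p\le C(\lambda/m)^{p/2}+C\lambda m^{1-p}\le C\lambda^p(\lambda m)^{1-p}.$$
Since $\lambda\|x-y\|\le\|\hat G(x)\|=\|e\|$, Markov's inequality proves the claim with $c=p/(p-1)$.

\emph{Case $p>2$.} Here we estimate $e$ only in the direction that matters. Let
\begin{equation}\label{eq:Z}
Z:=\la e,\psi(x-y)\ra=\la F_{\hat I}(x)-F_{\hat I}(y),\psi(x-y)\ra+\lambda\|x-y\|^p .
\end{equation}
Both terms on the right are nonnegative, the first by \eqref{eq:coco}. We will use that $\varphi(a,h)\ge\max\{|a|^{p-2}h^2,|h|^p\}$. In particular, $\EE|\xi_k|^p\le s_k$. Put $t=p\ln m$ and $\omega=t/\sqrt{\lambda m}$.

First we compare $e$ with $\sigma$. Let $\zeta=(|e|-\sigma\sqrt{2t/m})_+$. If $s_k=0$ then $\zeta_k=0$. Otherwise put $h=(ms_k)^{1/p}$ and write $\xi_k=\xi'+\xi''$, where $\xi'=\xi_k\mathbf 1\{|\xi_k|\le h\}$. Let $e'$ and $e''$ be the corresponding sampling errors. Always $|e'|\le2h$. By \eqref{eq:eb}, $|e'|\le\sigma_k\sqrt{2t/m}+6ht/m$ except with probability $3m^{-p}$. Therefore
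$$\EE\big(|e'|-\sigma_k\sqrt{2t/m}\big)_+^p\le C(ht/m)^p=Ct^pm^{1-p}s_k .$$
Next, $\Pr[\xi''\ne0]\le1/m$. If $N$ of the samples $\xi''_1,\dots,\xi''_m$ are nonzero, then $|\sum_a\xi''_a|^p\le N^{p-1}\sum_a|\xi''_a|^p$. Given $\xi''_a\neq0$, the variable $N-1$ is binomial with mean at most $1$, so the conditional expectation of $N^{p-1}$ is at most $C$. Hence $\EE|\sum_a\xi''_a|^p\le Cms_k$, and after centering, $\EE|e''|^p\le Cm^{1-p}s_k$. Summing over $k$ and using $p-1\ge p/2$, we obtain
\begin{equation}\label{eq:zeta}
\EE\|\zeta\|^p\le Ct^pm^{1-p}\lambda\le C(\lambda\omega)^p .
\end{equation}

Second, we bound $\sigma^2$ with the weight $|x-y|^{p-2}$, using all three sides of the triangle $0,x,y$. For all $i$ and $k$,
\begin{align*}
|x_k-y_k|^{p-2}F_i(x)_k^2\le2^{p-1}\Big[&\varphi(x_k,F_i(x)_k)+\varphi(y_k,F_i(y)_k)\\
&+\varphi(x_k-y_k,F_i(x)_k-F_i(y)_k)\Big].
\end{align*}
Indeed, if $|x_k-y_k|\le2|x_k|$, the first term suffices. Otherwise $|x_k-y_k|\le2|y_k|$, and we use $F_i(x)_k^2\le2F_i(y)_k^2+2(F_i(x)_k-F_i(y)_k)^2$. Now sum over $k$ and average over $\hat I$. The first term has expectation at most $C\lambda$ by \eqref{eq:sk}. The second and third are at most $C\lambda$ and $CZ$ by \eqref{eq:coco}, \eqref{eq:diss} and \eqref{eq:Z}. So Markov's inequality and \eqref{eq:zeta} show that, with probability at least $1/2$, both of the following hold:
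$$\sum_k\sigma_k^2|x_k-y_k|^{p-2}\le C(\lambda+Z),\qquad\|\zeta\|\le C\lambda\omega .$$

On this event we apply the Cauchy--Schwarz and H\"older inequalities. Since $\|x-y\|\le2$ and $\sqrt{t/m}\le\sqrt\lambda\,\omega$,
\begin{align*}
Z&\le\sqrt{2t/m}\,\Big(\sum_k\sigma_k^2|x_k-y_k|^{p-2}\Big)^{1/2}\|x-y\|^{p/2}+\|\zeta\|\,\|x-y\|^{p-1}\\
&\le C\omega(\lambda+Z).
\end{align*}
If $C\omega\le1/2$, then \eqref{eq:Z} gives $\|x-y\|^p\le Z/\lambda\le2C\omega$. It is therefore enough that $\lambda m\ge C\theta^{-2p}\ln^2m$. This holds for $c=2p+1$ and large $C_p$. \qed
\end{proof}

In $\ell_\infty$ we no longer have \eqref{eq:coco}. Convexity of the maps can take its place.

\begin{lemma}\label{lem:bell}
Suppose that Assumptions 1 and 3 hold. Then \eqref{eq:goal} holds for $m=m(\lambda,\theta):=\lceil1024\,\theta^{-2}\lambda^{-1}\ln(6d)\rceil$.
\end{lemma}
\begin{proof}
Put $t=\ln(6d)$ and $\omega=t/(\lambda m)\le1$. The coordinates of $T_i(x)$ lie in $[-1,1]$. By \eqref{eq:eb} and a union bound, with probability at least $1/2$,
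\begin{equation}\label{eq:eb2}
|e|\le\sigma\sqrt{2t/m}+6t/m .
\end{equation}
We work on this event. Equations \eqref{eq:norm} read
\begin{equation}\label{eq:fix}
(1+\lambda)x=T_{\hat I}(x)+e-g,\qquad(1+\lambda)y=T_{\hat I}(y)-g .
\end{equation}
Fix $u\in\{x,y\}$. Let $P_i$ be a matrix whose $k$-th row is a subgradient at $u$ of the $k$-th coordinate of $T_i$. By Assumptions 1 and 3, its entries are nonnegative and its row sums are at most $1$. Put
$$P=\avg P_i,\qquad N=((1+\lambda)\mathrm{Id}-P)^{-1},\qquad E=\big\|N|e|\big\|.$$
By the Neumann series, $N$ has nonnegative entries and row sums at most $1/\lambda$. If $u=x$, convexity gives $T_{\hat I}(x)-T_{\hat I}(y)\le P(x-y)$, so \eqref{eq:fix} implies $x-y\le Ne\le E$. If $u=y$, the inequality is reversed, and $x-y\ge Ne\ge-E$. So it suffices to prove $E\le\theta$ for both choices of $u$.

Let $h_i=T_i(x)-P_ix$ and $c_i=P_iu-T_i(u)$. The subgradient inequality at the point $0$ gives $c_i\ge0$. At the point $x$ it gives $h_i\ge-c_i$. From \eqref{eq:fix}, $N\avg h_i=x-Ne+Ng$, so $|N\avg h_i|\le2+E$. If $u=x$, then $|h_i|=-h_i$. If $u=y$, then $|h_i|\le h_i+2c_i$, and $N\avg c_i=-y-Ng\le2$ by \eqref{eq:fix}. In both cases
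\begin{equation}\label{eq:h}
N\avg|h_i|\le6+E .
\end{equation}
Since $|T_i(x)|\le1$ and $|P_ix|\le1$, we have $T_i(x)^2\le(P_ix)^2+2|h_i|\le P_i(x^2)+2|h_i|$. Also $F_i(x)^2=T_i(x)^2-x^2+2xF_i(x)$ and $|F_{\hat I}(x)|\le|e|+2\lambda$. Hence
$$\sigma^2\le(P-\mathrm{Id})x^2+2\avg|h_i|+2|e|+4\lambda .$$
Apply $N$ to both sides. Using $N(P-\mathrm{Id})=\lambda N-\mathrm{Id}$ and \eqref{eq:h}, we get $N\sigma^2\le17+4E$. By the Cauchy--Schwarz inequality in each row, $N\sigma\le\sqrt{(17+4E)/\lambda}$. Now \eqref{eq:eb2} gives
$$E\le\sqrt{2\omega(17+4E)}+6\omega\le6\sqrt\omega+(E/2+4\omega)+6\omega .$$
Thus $E\le32\sqrt\omega\le\theta$. \qed
\end{proof}

We can now prove the main upper bound. In the setting of Lemma~\ref{lem:lp} put $\Lambda=\ln^2\kappa$. In the setting of Lemma~\ref{lem:bell} put $\Lambda=\ln(6d)$ and $c=2$.

\begin{theorem}\label{th:main}
Suppose that Assumptions 1 and 2 hold, and that either $1<p<\infty$ or Assumption 3 holds. Run Algorithm~\ref{alg} with $m_j=m(\lambda_j,\frac1{16K})$. Then, almost surely,
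$$\|F(\tilde z^s)\|\le\tfrac12\|F(\tilde z^{s-1})\|,$$
and the expected number of oracle calls in one outer iteration is at most
$$(C\ln\kappa)^{2J+1}\big(n+\Lambda\kappa^{1+(c+1)/J}\big).$$
\end{theorem}
\begin{proof}
Whenever \textsc{Halve} returns, it has halved the residual. For $j\ge1$ this is its stopping rule. For $j=0$, the output $z$ satisfies $G(z)=T_I(w)-T_I(z)$ and $\|w-z\|=\|G(w)\|/2$. Consequently the output of $\textsc{Prox}(G,\nu,w)$ satisfies the hypothesis of Lemma~\ref{lem:prox} with $\delta=\|G(w)\|/(4\kappa)$. In the outer loop $\nu=1/\kappa=\mu/2$, so the residual is multiplied by at most $\frac1{2\kappa}+\frac13\le\frac12$.

Consider one trial of the repeat loop at level $j\ge1$, and write $\lambda=\lambda_j$. All recursive calls are at level $j-1$. We have $\nu/(\lambda+\nu)=1-1/K$ and $2\le K\le\kappa$. By Lemma~\ref{lem:prox}, each step in line~\ref{ln:solve} multiplies $\|\hat G(u)\|$ by at most $1-\frac1{2K}$. At the end of that line $\|\hat G(u)\|\le r/(16K)$, so $\|u-y\|\le r/(16K\lambda)$. By Lemma~\ref{lem:lp} or~\ref{lem:bell}, with probability at least $1/2$,
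$$\|u-x\|\le\frac r{8K\lambda},\qquad\text{and then}\qquad\|G(u)\|\le3\|u-x\|\le\frac{3\kappa r}{16}.$$
In this case the second bound of Lemma~\ref{lem:prox}, with $\nu\le K\lambda$, shows that line~\ref{ln:clean} returns a point with $\|G(z)\|\le\frac{3r}{32}+\frac r4\le\frac r2$. So the expected number of trials is at most $2$.

Let $W_j(N)$ be the supremum of the expected cost of \textsc{Halve} over level-$j$ operators with a list of length $N$ and over all starting points. Then $W_0(N)=N$. The trials are independent and identically distributed, so for some $A$ with $2\le A\le C\ln^2\kappa$,
$$W_j(N)\le3N+2m_j+AK\,W_{j-1}(m_j)+A\,W_{j-1}(N).$$
We have $m_j\le MK^j$ with $M=C\Lambda K^c$. We claim that
$$W_j(N)\le(4A)^j(N+MK^{j+1}).$$
This is true for $j=0$. If it holds for $j-1$, then $W_{j-1}(m_j)\le2(4A)^{j-1}MK^j$. Therefore
$$W_j(N)\le(4A)^{j-1}\big[(3+A)N+(2+3A)MK^{j+1}\big],$$
which proves it for $j$. The same induction shows that every call terminates almost surely. One outer iteration costs at most $\lceil\log_2(4\kappa)\rceil W_J(n)$ in expectation, and $K^J=\kappa$. \qed
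\end{proof}

It remains to choose the depth of the recursion.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{th:main}, Algorithm~\ref{alg} finds an $\varepsilon$-solution $z$, which also satisfies $\|F(z)\|\le\varepsilon\|F(z^0)\|$, with an expected number of oracle calls at most
$$(n+\Lambda\kappa)\exp\big(C\sqrt{\ln\kappa\,\ln\ln\kappa}\big)\log\frac1\varepsilon=(n+\Lambda\kappa)\,\kappa^{o(1)}\log\frac1\varepsilon .$$
\end{corollary}
\begin{proof}
Take $J=\lceil\sqrt{\ln\kappa/\ln\ln\kappa}\rceil$ and $S=\lceil\log_2(\kappa/\varepsilon)\rceil$, and use \eqref{eq:resdist}. \qed
\end{proof}

For $1<p<\infty$ the factor $\Lambda$ is absorbed by $\kappa^{o(1)}$, and the bound does not involve $d$. For equation \eqref{eq:mdp} we obtain a bound on the running time.

\begin{corollary}\label{cor:mdp}
Consider an MDP with rewards in $[0,1]$, $d$ state--action pairs, $\nnz$ nonzero transition probabilities, and $H=1/(1-\gamma)$. An $\varepsilon$-optimal policy, and the solution of \eqref{eq:mdp} to within $\varepsilon$ in $\ell_\infty$, can be computed with an expected number of arithmetic operations
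$$\mathcal O\Big(\big(\nnz+dH\log2d\big)H^{o(1)}\log\frac1\varepsilon\Big).$$
\end{corollary}
\begin{proof}
Let an index $i$ assign to each pair $(s,a)$ a successor $i(s,a)$, drawn independently from $P(\cdot\mid s,a)$. Put $T_i(z)(s,a)=R(s,a)+\gamma\max_{a'}z(i(s,a),a')$. Assumptions 1--3 hold with $\kappa=\max\{2H,100\}$.

The average over $i$ is now weighted. This changes nothing, because the algorithm and its analysis use the top-level list only through exact evaluation and independent sampling. An exact evaluation takes $\mathcal O(\nnz)$ operations. After $\mathcal O(\nnz)$ preprocessing for the alias method, drawing or evaluating one $T_i$ takes $\mathcal O(d)$ operations. The remaining work is $\mathcal O(d)$ per oracle call. So Corollary~\ref{cor:main} applies with $\nnz/d$ in place of $n$ and a cost of $\mathcal O(d)$ per call.

Start from $z^0=0$. Since $\|z^*\|\le H$, an $\varepsilon/(2H^2)$-solution $z$ satisfies $\|z-z^*\|\le\varepsilon/(2H)$. The greedy policy for $z$ loses at most $2H\|z-z^*\|\le\varepsilon$ in every state \cite{sy}. \qed
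\end{proof}

With a constant depth $J$, Theorem~\ref{th:main} instead gives the time $\widetilde{\mathcal O}(\nnz+dH^{1+\delta})$ for any fixed $\delta>0$. This is nearly linear in the input size once a state--action pair has $H^{1+\delta}$ successors on average. The bound of \cite{jksw} needs $H^2$ successors for this.

Finally we treat the endpoints without Assumption 3. In $\ell_\infty$ the inner solver is minibatch SARAH, and the argument is an operator version of the one for MDPs in \cite{jksw,reuse}.

\begin{theorem}\label{th:ends}
Suppose that Assumptions 1 and 2 hold. For every $p$, an $\varepsilon$-solution can be found with $\mathcal O(n\kappa\log\frac1\varepsilon)$ oracle calls. For $p=\infty$, it can be found with an expected number of calls
$$\mathcal O\Big(\big(n+\kappa\sqrt{n\log2d}\big)\log\kappa\,\log\frac\kappa\varepsilon\Big).$$
\end{theorem}
\begin{proof}
The zero of $F(z)+\mu(z-w)$ is within $\frac12\|w-z^*\|$ of $z^*$. It is the fixed point of a $\frac1{1+\mu}$-contraction, so $\mathcal O(\kappa)$ full-batch iterations from $w$ reach a point within $\frac34\|w-z^*\|$ of $z^*$. This proves the first claim, and also the second when $t:=\ln(4d)\ge n$.

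Let $p=\infty$ and $t<n$, and put $\lambda=\max\{\mu,\sqrt{t/n}\}\le1$. Consider an operator \eqref{eq:G} with the full list, and a point $u^0$ with $r=\|G(u^0)\|$. Let $v^0=G(u^0)$. With independent batches $B_k$ of size $m=\lceil16t/\lambda\rceil$, SARAH with stepsize $\frac1{1+\lambda}$ reads
$$u^k=u^{k-1}-\frac{v^{k-1}}{1+\lambda},\qquad v^k=T_{B_k}(u^{k-1})-T_{B_k}(u^k).$$
Thus $\|v^k\|\le\|u^k-u^{k-1}\|\le r(1+\lambda)^{-k}$, which is at most $r/4$ for $k=\lceil2/\lambda\rceil$.

Each coordinate of $v^k-G(u^k)$ is a martingale that starts at zero. Step $k$ adds $m$ differences to it, each conditionally confined to an interval of length $2r(1+\lambda)^{-k}/m$. The squares of all these lengths sum to at most $2r^2/(m\lambda)$. By the Azuma--Hoeffding inequality, the final error exceeds $r/4$ in some coordinate with probability at most $2de^{-m\lambda/16}\le1/2$. We check the residual and repeat on failure. This halves $\|G\|$ at an expected cost of $\mathcal O(n+t/\lambda^2)=\mathcal O(n)$.

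Use this routine in place of \textsc{Halve} in $\textsc{Prox}(F,\lambda,\cdot)$. By Lemma~\ref{lem:prox}, one proximal step multiplies $\|F\|$ by at most $\frac\lambda{\lambda+\mu}+\frac1{2\kappa}\le1-\frac\mu{4\lambda}$. It costs $\mathcal O(n\log\kappa)$, and $\mathcal O(\frac\lambda\mu\log\frac\kappa\varepsilon)$ steps suffice. \qed
\end{proof}

\section{Lower bounds}

In this section $z^0=0$, $\varepsilon\le1/100$ and $q=1-2/\kappa$. All the maps $T_i$ below are $q$-Lipschitz, so Assumptions 1 and 2 hold. An algorithm may choose its indices and points adaptively and at random, with no span restriction. It must output an $\varepsilon$-solution with probability at least $2/3$ on every instance. It is therefore enough to give a random instance on which every algorithm fails with probability greater than $1/3$.

For $p<\infty$, the first lemma lets us assume that coordinates have to be discovered before they are used. Let $U_1,\dots,U_n:\R^M\to\R^M$. Consider a run consisting of queries $(i_1,u^1),\dots,(i_N,u^N)$ and an output $u^{N+1}$. A coordinate is \emph{discovered} once it has been nonzero in some answer $U_{i_t}(u^t)$. The run is \emph{zero-respecting} if each $u^t$ is supported on coordinates discovered before time $t$. Put $q_0=1-4/\kappa\ge0.96$.

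\begin{lemma}\label{lem:hide}
Let $p<\infty$, let the $U_i$ be $q_0$-Lipschitz, and let $x\ne0$ be the fixed point of their average. Suppose that every zero-respecting run with $N$ queries has $\|u^{N+1}-x\|\ge2\varepsilon\|x\|$. Then, for large enough $d$, every algorithm needs more than $N$ oracle calls.
\end{lemma}
\begin{proof}
Put $\eta=q/q_0-1$, $\rho=3\|x\|/\eta$ and $\chi(a)=\min\{1,(1+\eta-a/\rho)_+\}$. The map $z\mapsto\chi(\|z\|)z$ is the identity for $\|z\|\le3\|x\|$, and its values have norm at most $(1+\eta)\rho$. It is $(1+\eta)$-Lipschitz, because $\chi(a)+a|\chi'(a)|\le1+\eta$ wherever $\chi$ is differentiable. Let $\Pi$ be this map followed by soft thresholding, which moves each coordinate towards zero by $\tau$ and stops at zero. Every $\Pi(z)$ has at most $s=((1+\eta)\rho/\tau)^p$ nonzero coordinates, whatever $d$ is.

Let the matrix $E$ embed $\R^M$ into $\R^d$ at uniformly random distinct coordinates, and put $T_i(z)=EU_i(E^\top\Pi(z))$. These maps are $q$-Lipschitz. Since $\|T(Ex)-Ex\|\le M\tau$, we have $\|z^*-Ex\|\le\kappa M\tau$. So for a small enough $\tau$, independent of $d$, every $\varepsilon$-solution $z$ satisfies $\|z\|\le3\|x\|$ and $\|E^\top\Pi(z)-x\|<2\varepsilon\|x\|$.

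Run the algorithm against a modified oracle, which sets the undiscovered coordinates of $E^\top\Pi(z)$ to zero before applying $U_i$. Treat the output in the same way. This produces a zero-respecting run in $\R^M$. Given the run so far and the positions of the discovered coordinates, each undiscovered coordinate is uniform over at least $d-M$ positions. Hence the modification changes something with probability at most $(N+1)Ms/(d-M)$, which is below $1/4$ for large $d$. When it changes nothing, the true run is the same as the modified one, and the algorithm fails. \qed
\end{proof}

The next theorem shows that Corollary~\ref{cor:main} is almost optimal for $1<p<\infty$, and that variance reduction is impossible in $\ell_1$.

\begin{theorem}\label{th:lowp}
Every algorithm needs $\Omega(n)$ oracle calls, for any $p$. For large enough $d$, it needs $\Omega(\kappa\log\frac1\varepsilon)$ calls if $p<\infty$, and $\Omega(n\kappa\log\frac1\varepsilon)$ calls if $p=1$.
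\end{theorem}
\begin{proof}
For the first claim, fix a unit vector $v$. Let $T_i\equiv0$ for all $i$ but a uniformly random one, for which $T_i\equiv\pm nv$ with a random sign. Then $z^*=\pm v$. With at most $n/4$ calls, the probability of success is at most $\frac14+\frac34\cdot\frac12<\frac23$.

Let $D$ be the largest integer with $q_0^D\ge8\varepsilon$. Then $D\ge50$ and $D=\Omega(\kappa\log\frac1\varepsilon)$. For the second claim, take $M=2D$ and $U_i(u)=q_0(1,u_1,\dots,u_{M-1})$, so that $x_k=q_0^k$. After $D$ queries, only the first $D$ coordinates can be discovered. The error is then at least $q_0^D\|x\|/2\ge2\varepsilon\|x\|$, and Lemma~\ref{lem:hide} applies.

Now let $p=1$. Index the coordinates by $(k,i,l)\in[2D]\times[n]\times[L]$, where $L$ is so large that $2D/L\le q_0^{2D}/4$. The coordinates with first index $k$ form block $k$. Put $a_0\equiv1$ and
\begin{align*}
a_k(u)&=\sum_{i,l}\min\Big\{(u_{k,i,l})_+,\frac1{nL}\Big\}\in[0,1],\\
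U_i(u)_{k,i,l}&=q_0\min\Big\{\Big(a_{k-1}(u)-\frac{l-1}L\Big)_+,\frac1L\Big\}.
\end{align*}
The coordinates $(k,i',l)$ of $U_i(u)$ with $i'\ne i$ are zero. These maps are $q_0$-Lipschitz, because
$$\|U_i(u)-U_i(v)\|=q_0\sum_{k=1}^{2D}|a_{k-1}(u)-a_{k-1}(v)|\le q_0\|u-v\|.$$
The coordinates of the fixed point $x$ lie in $[0,\frac1{nL}]$. By induction on $k$, block $k$ of $x$ has norm $a_k(x)=q_0^k$.

In a zero-respecting run, let $A_k(t)$ be the fraction of block $k$ that is discovered after $t\ge0$ queries, and let $A_0\equiv1$. Then $a_k(u^t)\le A_k(t-1)$. So query $t$ can discover $(k,i,l)$ only if $i=i_t$ and $l\le LA_{k-1}(t-1)+1$. For each component $i$ queried by time $t$, let $t_i\le t$ be the time of its latest query. Since $A_{k-1}$ is nondecreasing,
$$A_k(t)\le\frac1L+\frac1n\sum_{i\text{ queried}}A_{k-1}(t_i-1).$$
The times $t_i$ are distinct, and $\frac1n\sum_{s=1}^ne^{-s/n}\le1-e^{-1}<\frac23$. Induction on $k$ therefore gives
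$$A_k(t)\le e^{t/n}(2/3)^k+k/L .$$
Take $N=\lfloor nD/4\rfloor$. For $k>D$ we get $A_k(N)\le0.86^k+q_0^{2D}/4\le q_0^k/2$. Hence
$$\|u^{N+1}-x\|\ge\sum_{k=D+1}^{2D}\big(a_k(x)-a_k(u^{N+1})\big)\ge\frac12\sum_{k=D+1}^{2D}q_0^k\ge\frac{q_0^D}4\|x\|\ge2\varepsilon\|x\|,$$
and Lemma~\ref{lem:hide} applies again. \qed
\end{proof}

In $\ell_\infty$, a query of small norm can be large in every coordinate, so coordinates cannot be hidden in this way. We hide signs instead. Each block is pushed by a weak average drift, whose direction can be learned only by reading a constant fraction of the components.

\begin{theorem}\label{th:lowinf}
Let $p=\infty$, $n\ge100$, $n^{-1/2}\le\beta\le1/10$ and $\kappa\ge6/\beta$. In some dimension $d\le e^{C\beta^2n}(n\kappa\log\frac1\varepsilon)^2$, every algorithm needs $\Omega(\beta n\kappa\log\frac1\varepsilon)$ oracle calls.
\end{theorem}
\begin{proof}
Put $h=\frac{1-q}{q\beta}\le\frac12$, $\rho_k=(1-h)^k$ and $h_k=h\rho_{k-1}$. Let $D$ be the largest integer with $\rho_D\ge2\varepsilon$, so that $D=\Theta(\beta\kappa\log\frac1\varepsilon)$. The coordinates are $(k,l)\in[D]\times[L]$, with $L$ chosen below.

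For each block $k$, draw an $n\times L$ table of independent uniform signs $\xi_{kil}$. Let $\bar\xi_{kl}$ be the average over $i$, and let $\sigma_{kl}$ be its sign. Call $(k,l)$ \emph{active} if $|\bar\xi_{kl}|\ge\beta$. Put $a_0\equiv1$ and
\begin{align*}
a_k(z)&=\Big(\min\big(\{1\}\cup\{\sigma_{kl}z_{kl}:(k,l)\text{ active}\}\big)\Big)_+,\\
T_i(z)_{kl}&=q\Big[\xi_{kil}\min\{a_{k-1}(z),h_k\}+\clip\big(z_{kl},(a_{k-1}(z)-h_k)_+\big)\Big],
\end{align*}
where $\clip(v,b)$ is the projection of $v$ onto $[-b,b]$. Each $a_k$ is $1$-Lipschitz. As a function of $(a_{k-1},z_{kl})$, the bracket is continuous and piecewise affine, with gradients $(\pm1,0)$ or $(0,1)$. So $T_i$ is $q$-Lipschitz. The bracket is at most $a_{k-1}(z)$ in absolute value. Hence $\|z^*\|\le1$, and block $k$ of $T_i(z)$ vanishes when $a_{k-1}(z)=0$.

We show by induction that $a_k(z^*)\ge\rho_k$. Suppose that $a=a_{k-1}(z^*)\ge\rho_{k-1}$, so that $a-h_k\ge\rho_k$. For an active $(k,l)$, the number $v=\sigma_{kl}z^*_{kl}$ satisfies $v\ge q(\beta h_k+\clip(v,a-h_k))$. If $v<\rho_k$, then $\clip(v,a-h_k)\ge v$, and so $v\ge q\beta h_k/(1-q)=\rho_{k-1}$. This contradiction completes the induction. In particular, a point with $a_D(z)=0$ is at distance at least $2\varepsilon$ from $z^*$, and is not an $\varepsilon$-solution.

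Let $M=\lfloor n/2\rfloor$, and split a run of $DM$ calls into $D$ phases of $M$ calls. Use a modified oracle which, in phase $k$, returns blocks $1,\dots,k$ of $T_i(z)$ correctly and zero in the later blocks. Fix $k$. Up to the end of phase $k$, the run depends only on the algorithm's randomness, the tables $1,\dots,k-1$, and at most $M$ rows of table $k$. Reveal further rows of table $k$ until there are exactly $M$. In the order of revelation, these rows are independent and uniform. Given them and the run so far, the other rows are still independent and uniform.

Call a column \emph{balanced} if its revealed entries have a sum of absolute value at most $\sqrt n$. By Chebyshev's inequality, the columns are balanced independently, each with probability at least $1/2$. Let $\pi$ be the probability that a sum of $n-M$ uniform signs is at least $2\beta n$. Since $\sqrt n\le\beta n\le n/10$, the standard lower bound for binomial tails gives $\pi\ge e^{-C\beta^2n}$.

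Let $z$ be a point queried in phases $1,\dots,k$, or the output if $k=D$. Given the revealed information, each balanced column $l$ is active with $\sigma_{kl}z_{kl}\le0$ with probability at least $\pi$, independently of the other columns. One such column forces $a_k(z)=0$. Averaging over the set of balanced columns, we get
$$\Pr[a_k(z)>0]\le(1-\pi/2)^L .$$
Take $L=\lceil\frac2\pi\ln(4D(DM+1))\rceil$. By a union bound, with probability at least $3/4$ all these values $a_k(z)$ vanish, for all $k$. Then every modified answer equals the true answer, and the output has $a_D=0$. So $DM=\Omega(\beta n\kappa\log\frac1\varepsilon)$ calls do not suffice. The dimension $d=DL$ satisfies the stated bound. \qed
\end{proof}

With $\beta=n^{-1/2}$ we obtain $\Omega(\sqrt n\kappa\log\frac1\varepsilon)$ in polynomial dimension whenever $\kappa\ge6\sqrt n$. For smaller $\kappa$, the term $n$ dominates $n+\sqrt n\kappa$, and Theorem~\ref{th:lowp} covers it. Larger values of $\beta$ show that the factor $\sqrt{\log d}$ in Theorem~\ref{th:ends} is needed as well. Thus SARAH with a proximal outer loop is optimal in $\ell_\infty$ up to logarithms, and Corollary~\ref{cor:main} is false for $p=\infty$ if Assumption 3 is dropped.

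\end{document}
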